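# Sharp criteria for rejecting an alternative in all biased networks with prescribed types and contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multipolar opinion model of Baković, Ohlin, Como and Tegling, a set of alternatives disappears if every agent ranks it below all remaining alternatives. We replace this hypothesis by two weaker ones. Both compare an alternative with a mixture of rivals across the edges of the network, where the rivals must be initially present and have positive biases. A geometric-mean condition gives exponential rejection. A weaker square-root condition gives rejection whenever the opinions converge. Both conditions are also necessary for their conclusions to hold in all networks with prescribed agent types and contacts, up to an arbitrarily small increase of the bias toward the alternative. For the square-root condition, the counterexample is a stable consensus. For the geometric-mean condition, it is a traveling pulse in a network with four additional alternatives. An explicit example separates the two thresholds.

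## I. Introduction

A news source that loses the attention of every reader leaves the public debate. Whether this happens depends on what people are predisposed to believe, but also on whom they talk to. A source may lose its audience to several competitors together, although none of them is more popular with everybody. It may also be the favorite of most readers and still vanish, because those readers only communicate through people who distrust it.

The model of Baković, Ohlin, Como and Tegling [1] is a natural setting for such effects. Each agent divides its attention among several alternatives and weighs the opinions of its neighbors by a fixed bias. An observer rarely knows the whole network, but may know which types of agents exist and which types are in contact. This paper asks when that information guarantees the rejection of an alternative.

### A. Related work

The general convergence result of [1] is its Proposition 6. If every agent has a strictly smaller bias toward each member of a set $\mathcal L$ than toward each alternative outside it, then $\mathcal L$ is rejected from almost all initial states. For two agents and two alternatives, [1, Proposition 8] shows that products of biases decide the local stability of consensus. Our conditions bring these products to general networks.

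The model resembles the migration–selection models of population genetics, surveyed in [2], with agents as subpopulations and biases as fitnesses. Global stability for two alleles was studied by Karlin and Campbell [3]. The closest work for many alleles is that of Nagylaki and Lou [4]. They give sufficient conditions for the loss of an allele by comparing it, in each subpopulation separately, with a fixed weighted average of other alleles. The idea of comparing with a mixture is therefore not ours. Our conditions, however, allow the rejected alternative to be the favorite of some agents, one of them lets the mixture vary between agents, and both come with converses.

Ratios of weighted geometric means are standard Lyapunov functions for eliminating dominated strategies in evolutionary games, where survival along cycles is also a known phenomenon [5], [6]. The concavity of the geometric mean enters our proof as it does in Kingman's theorem on the Perron root [7]. In ecology, Armstrong and McGehee [8] showed that oscillations can sustain species that cannot coexist at equilibrium. We find a gap of this kind here and identify both of its ends.

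### B. Contributions and paper outline

We consider an alternative and a set of rivals that are initially present and toward which all biases are positive. Theorem 3 gives a criterion for rejection at the limits of convergent trajectories. Theorem 5 gives a criterion for exponential rejection without assuming convergence. It contains [1, Proposition 6] and makes the stability in [1, Proposition 8] global.

Each criterion is sharp over the class of networks with given types and contacts. If it fails, an arbitrarily small increase of the bias lets the alternative survive, from an open set of initial states, in some network of the class. For Theorem 5, that network carries four additional alternatives. We do not claim necessity for an individual network.

Section II sets up the model and the two conditions. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

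## II. The Model

### A. Notation and Preliminaries

We write $\Delta(S)$ for the set of probability vectors indexed by a finite set $S$, and $\rho(M)$ for the spectral radius of $M$. Vector inequalities are entrywise, and $0^0=1$. A superscript $+$ denotes the next time step. Open sets of states are open relative to the state space.

We use the following facts from Perron–Frobenius theory [9, Ch. 8]. A nonnegative matrix $M$ has a nonnegative eigenvector for $\rho(M)$, which is positive if $M$ is irreducible. If $M\mathbf u<\mathbf u$ for some $\mathbf u>0$, then $\rho(M)<1$. We also need a theorem of the alternative.

**Lemma 1** (Fan, Glicksberg and Hoffman [10]). *Let $f_e$ be finitely many real concave functions on a nonempty convex set. If there is no point at which they are all positive, then there are numbers $\mu_e\ge0$, not all zero, such that $\sum_e\mu_ef_e\le0$ on the whole set.*

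### B. Model Setup

Let $\mathcal G$ be a connected simple undirected graph on $n\ge2$ agents, with adjacency matrix $A$ and neighborhoods $\mathcal N_i$. Let $\mathcal K$ be a finite set of alternatives. Agent $i$ has an opinion $\mathbf x^i\in\Delta(\mathcal K)$ and a bias $R^i=\operatorname{diag}(\mathbf r^i)$ with $\mathbf r^i\ge0$. The dynamics of [1] are

$$
(\mathbf x^i)^+=\frac{\mathbf x^i+R^i\mathbf s^i}{Z^i},\qquad \mathbf s^i=\sum_{j\in\mathcal N_i}\mathbf x^j,\qquad Z^i=1+\|R^i\mathbf s^i\|_1. \tag{1}
$$

Fix an alternative $\ell$ and a nonempty set $\mathcal D$ of other alternatives, called its *rivals*.

**Definition 1.** A *pattern* $\mathcal P$ consists of a finite connected graph $\mathcal H=(\mathcal T,\mathcal F)$, with loops allowed and $\mathcal F\neq\emptyset$, and of numbers $r^a_\ell\ge0$ and $r^a_m>0$ for $a\in\mathcal T$, $m\in\mathcal D$. The elements of $\mathcal T$ are *types* and those of $\mathcal F$ are *contacts*.

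A *realization* of $\mathcal P$ is an instance of (1) with $\mathcal K\supseteq\mathcal D\cup\{\ell\}$ in which each agent has a type, such that

- the types of any two neighbors form a contact, and
- an agent $i$ of type $a$ has $r^i_m=r^a_m$ for all $m\in\mathcal D\cup\{\ell\}$.

Biases toward further alternatives are unrestricted. The pattern $\mathcal P_\varepsilon$ is obtained by replacing every $r^a_\ell$ with $r^a_\ell+\varepsilon$.

A trajectory is *admissible* if for each $m\in\mathcal D$ some agent has $x^i_m(0)>0$. This covers almost all initial states. A positive entry stays positive under (1), and a rival spreads to all neighbors in one step. Admissible trajectories therefore satisfy

$$
x^i_m(t)>0\qquad\text{for all agents } i,\ m\in\mathcal D,\ t\ge n. \tag{2}
$$

**Definition 2.** The alternative $\ell$ is *geometrically recessive* in $\mathcal P$ if there is $\mathbf w\in\Delta(\mathcal D)$ such that

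$$
r^a_\ell r^b_\ell<\prod_{m\in\mathcal D}(r^a_mr^b_m)^{w_m}\qquad\text{for all }\{a,b\}\in\mathcal F. \tag{3}
$$

It is *root recessive* if there are vectors $\mathbf w^a\in\Delta(\mathcal D)$, one for each type, such that

$$
\sqrt{r^a_\ell r^b_\ell}<\sum_{m\in\mathcal D}\sqrt{w^a_mw^b_m\,r^a_mr^b_m}\qquad\text{for all }\{a,b\}\in\mathcal F. \tag{4}
$$

By the inequality of arithmetic and geometric means, (3) implies (4) with $\mathbf w^a=\mathbf w$. The logarithm of the right side of (3) is linear in the weights, and the right side of (4) is concave in them. Both conditions are thus convex feasibility problems whose size depends only on the pattern.

**Remark 1.** Any network with positive biases toward $\mathcal D$ realizes the pattern with $\mathcal H=\mathcal G$, in which each agent is its own type. The sufficiency results below thus apply to individual networks. In the setting of [1, Proposition 6], take $\ell\in\mathcal L$ and any $d\notin\mathcal L$ that is initially present. Then $0\le r^i_\ell<r^i_d$ for all $i$, so (3) holds with $\mathcal D=\{d\}$.

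## III. Analysis

Our constructions are easiest to describe with edge weights, so we first show how to remove them. We then treat fixed points, and finally general trajectories.

### A. From weighted graphs to simple graphs

**Lemma 2.** *Let $W\neq0$ be a symmetric matrix of nonnegative integers, indexed by a finite set $U$, whose positive entries form a connected graph on $U$. There is a connected simple graph with nodes labeled by $U$, using every label, in which each node with label $u$ has exactly $W_{uu'}$ neighbors with label $u'$.*

*Proof.* Take an integer $K>\max W_{uu'}$ and the node set $U\times\{0,1\}\times\mathbb Z_K$, labeled by the first coordinate. For every ordered pair $(u,u')$ and every $s\in\mathbb Z_K$, join $(u,0,s)$ to $(u',1,s+j)$ for $1\le j\le W_{uu'}$. This graph is simple, and the neighbor counts are correct because $W$ is symmetric. Any connected component has the same counts and contains every label. ∎

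### B. Rejection at fixed points

**Theorem 3.** *Let $\mathcal P$ be a pattern.*

*(i) If $\ell$ is root recessive, then in every realization, the limit of every convergent admissible trajectory has $x^i_\ell=0$ for all agents $i$.*

*(ii) If $\ell$ is not root recessive, then for every $\varepsilon>0$ there is a realization of $\mathcal P_\varepsilon$, with $\mathcal K=\mathcal D\cup\{\ell\}$, in which consensus on $\ell$ is locally asymptotically stable.*

*Hence $\ell$ is root recessive if and only if the conclusion of (i) holds for $\mathcal P_\varepsilon$ for all sufficiently small $\varepsilon>0$.*

*Proof.* The inequalities (4) are strict and so persist for small $\varepsilon$. The last sentence therefore follows from (i) and (ii).

**(i)** Choose $\hat r^a>r^a_\ell$ such that (4) still holds with $\hat r^a$ in place of $r^a_\ell$. Write $\hat r^i$ and $\mathbf w^i$ for the values at the type of agent $i$. Let an admissible trajectory converge to $\mathbf x^*$, which is a fixed point by continuity. Put $\lambda_i=Z^i(\mathbf x^*)-1\ge0$ and $\Lambda=\operatorname{diag}(\lambda_i)$.

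Fix $m\in\mathcal D$ and let $B_m=\operatorname{diag}(r^1_m,\dots,r^n_m)$. The vector $\mathbf x_m(t)=(x^i_m(t))_i$ satisfies $\mathbf x_m(t+1)=M(t)\mathbf x_m(t)$, where

$$
M(t)=\operatorname{diag}(Z^i(t))^{-1}(I+B_mA)\ \longrightarrow\ M=(I+\Lambda)^{-1}(I+B_mA).
$$

For each $\sigma\in(0,1)$ we have $M(t)\ge\sigma M$ from some time $t_0\ge n$ on. By (2), $\mathbf x_m(t_0)$ is bounded below by a positive multiple of a Perron vector of $M$. Since $\mathbf x_m(t)$ stays bounded, $\sigma\rho(M)\le1$. Thus $\rho(M)\le1$.

Now $M=Q^{-1}S$, where $Q=B_m^{-1}(I+\Lambda)$ is positive diagonal and $S=B_m^{-1}+A$ is symmetric. The symmetric matrix $Q^{-1/2}SQ^{-1/2}$ is similar to $M$, so $Q-S=B_m^{-1}\Lambda-A$ is positive semidefinite:

$$
\mathbf u^\top A\mathbf u\le\sum_i\frac{\lambda_iu_i^2}{r^i_m}\qquad\text{for all }\mathbf u\in\mathbb R^n. \tag{5}
$$

In a positive semidefinite matrix, a zero diagonal entry forces a zero row. Every agent has a neighbor, so $\lambda_i>0$ for all $i$.

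Let $y_i=x^{*i}_\ell$. The fixed point equation gives $\lambda_iy_i=r^i_\ell(A\mathbf y)_i\le\hat r^i(A\mathbf y)_i$. Hence

$$
E:=\sum_i\frac{\lambda_iy_i^2}{\hat r^i}\le\mathbf y^\top A\mathbf y.
$$

Insert $u_i=y_i\sqrt{w^i_mr^i_m/\hat r^i}$ in (5) and sum over $m\in\mathcal D$. Since $\sum_mw^i_m=1$, we obtain

$$
\sum_{i,j}A_{ij}y_iy_j\sum_{m\in\mathcal D}\sqrt{\frac{w^i_mw^j_mr^i_mr^j_m}{\hat r^i\hat r^j}}\le E.
$$

On every edge the inner sum is at least some constant $\kappa>1$. Therefore $\kappa\,\mathbf y^\top A\mathbf y\le E\le\mathbf y^\top A\mathbf y$, which forces $E=0$. As all $\lambda_i$ are positive, $\mathbf y=0$.

**(ii)** Put

$$
g^a_m=\frac{r^a_m}{r^a_\ell+\varepsilon},\qquad h^a_m=\frac{r^a_m}{r^a_\ell+\varepsilon/2}>g^a_m. \tag{6}
$$

For each contact $\{a,b\}$, define a concave function of $\mathbf z=(z^a_m)\ge0$ by

$$
f_{ab}(\mathbf z)=2\sum_{m\in\mathcal D}\sqrt{z^a_mz^b_m}-q_a-q_b,\qquad q_a=\sum_{m\in\mathcal D}\frac{z^a_m}{h^a_m}.
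$$

Suppose all $f_{ab}$ were positive at some $\mathbf z$. Every type belongs to a contact, so every $q_a$ would be positive. The probability vectors $w^a_m=z^a_m/(h^a_mq_a)$ would then satisfy

$$
\sum_m\sqrt{w^a_mw^b_mh^a_mh^b_m}=\frac{\sum_m\sqrt{z^a_mz^b_m}}{\sqrt{q_aq_b}}>\frac{q_a+q_b}{2\sqrt{q_aq_b}}\ge1.
$$

This is (4) for $\mathcal P_{\varepsilon/2}$, which implies (4) for $\mathcal P$, contrary to assumption.

Lemma 1 therefore provides multipliers $\mu_{ab}$. Set $W_{ab}=W_{ba}=\mu_{ab}$ for contacts with $a\ne b$, set $W_{aa}=2\mu_{aa}$ for loops, and let all other entries be zero. Write $d_a=\sum_bW_{ab}$. Taking $z^a_m=u_a^2$ for one rival $m$, and zero for the others, gives

$$
\mathbf u^\top W\mathbf u\le\sum_a\frac{d_au_a^2}{h^a_m}\qquad\text{for all }\mathbf u\ge0,\ m\in\mathcal D. \tag{7}
$$

On the nonempty set $\mathcal T_0=\{a:d_a>0\}$, consider the matrices

$$
C_m(W)=\big(g^a_mW_{ab}/d_a\big)_{a,b}.
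$$

Let $\mathbf u\ge0$ be an eigenvector for $\rho=\rho(C_m(W))$, extended by zero to $\mathcal T$. Multiply row $a$ of the eigenvalue equation by $d_au_a/g^a_m$ and sum. By (6) and (7),

$$
\rho\sum_a\frac{d_au_a^2}{g^a_m}=\mathbf u^\top W\mathbf u<\sum_a\frac{d_au_a^2}{g^a_m}.
$$

Thus $\rho(C_m(W))<1$ for every rival $m$.

We next make $W$ positive on all contacts. Let $\tau(a)$ be the distance in $\mathcal H$ from $a$ to $\mathcal T_0$. Obtain $W^\eta$ by adding $\eta^{1+\tau(a)+\tau(b)}$ to each entry $W_{ab}$ with $\{a,b\}\in\mathcal F$. Form $C_m(W^\eta)$ on all of $\mathcal T$, using the new row sums.

As $\eta\downarrow0$, its rows in $\mathcal T_0$ tend to those of $C_m(W)$, padded with zeros. Any other row $a$ tends to a row supported on types $b$ with $\tau(b)=\tau(a)-1$. The limit is block triangular, with diagonal blocks $C_m(W)$ and a nilpotent matrix. By continuity of the spectral radius, $\rho(C_m(W^\eta))<1$ for all $m$ and small $\eta$.

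After rational approximation and scaling, we may thus assume that $W$ is a symmetric integer matrix, positive exactly on $\mathcal F$, with $\rho(C_m(W))<1$ for all rivals. Each $C_m(W)$ is now irreducible, and its positive Perron vector $\mathbf u$ satisfies

$$
r^a_m\sum_bW_{ab}u_b<(r^a_\ell+\varepsilon)\,d_au_a\qquad\text{for all }a. \tag{8}
$$

Lemma 2 turns $W$ into a realization of $\mathcal P_\varepsilon$ with $\mathcal K=\mathcal D\cup\{\ell\}$. In the coordinates $x^i_m$, $m\in\mathcal D$, consensus on $\ell$ is the origin. The Jacobian of (1) there is block diagonal, with blocks

$$
J_m=\operatorname{diag}\big(1+(r^{a(i)}_\ell+\varepsilon)d_{a(i)}\big)^{-1}(I+B_mA),
$$

where $a(i)$ is the type of agent $i$. By (8), the positive vector $\tilde u_i=u_{a(i)}$ satisfies $J_m\tilde{\mathbf u}<\tilde{\mathbf u}$. Hence $\rho(J_m)<1$ for all $m$, and the consensus is locally asymptotically stable. ∎

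### C. Survival in a traveling pulse

Theorem 3 relies on the symmetry of $A$. When opinions oscillate, further alternatives can act as gates that let $\ell$ and its rivals pass in one direction only. The competition is then decided by the products of the biases along a closed walk.

**Proposition 4.** *Let $\mathcal P$ be a pattern with all $r^a_\ell>0$. Suppose that $\mathcal H$ has a closed walk $(a_v)_{v\in\mathbb Z_p}$ with*

$$
\prod_vr^{a_v}_m<\prod_vr^{a_v}_\ell\qquad\text{for all }m\in\mathcal D. \tag{9}
$$

*Then for every $\varepsilon\in(0,1)$ there is a realization, with positive biases and four alternatives outside $\mathcal D\cup\{\ell\}$, that has a nonempty open set of initial states from which $\max_ix^i_\ell(t)\ge1-\varepsilon$ for all $t\ge0$.*

*Proof.* By repeating the walk, we may assume that $p\ge8$ and that $4$ divides $p$. Let $g^v_m=r^{a_v}_m/r^{a_v}_\ell$ and $\gamma_m=(\prod_vg^v_m)^{1/p}<1$. The recursion

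$$
\gamma_mb^v_m=g^v_mb^{v-1}_m \tag{10}
$$

has a positive solution on $\mathbb Z_p$ for each $m\in\mathcal D$. Scale these solutions so that $\sum_mb^v_m\le\varepsilon$ for all $v$.

*Step 1: a weighted network.* Take nodes $(v,j)$ with $v\in\mathbb Z_p$ and $j\in\{0,1,2,3\}$, and give $(v,j)$ the type $a_{v-j}$. Layer $0$ will carry the pulse, layers $1$ and $2$ are the gates, and layer $3$ supplies the additional alternatives. For a small rational $\eta>0$, define symmetric weights $W$ as follows.

| Edge | Weight |
|---|---|
| $(v,0)$ to $(v+1,0)$ | $1$ |
| $(v,1)$ to $(v-2,0)$, and $(v,2)$ to $(v-3,0)$ | $\eta$ |
| $(v,1)$ to $(v,2)$, and $(v,2)$ to $(v,3)$ | $\eta^7$ |
| $(v,0)$ to $(v,1)$ | $\eta^{11}$ |

The graph is connected, and every edge joins consecutive types of the walk.

Call the additional alternatives $o_v$, with the index read modulo $4$. At node $(v,j)$, the weight of $o_v$ is its *own share*, and the other three additional alternatives are *foreign*. The bias of $(v,j)$ toward $o_v$ is

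$$
\eta^{-18},\quad\eta^{-1},\quad\eta^{-1},\quad\eta^{-7}\qquad\text{for }j=0,1,2,3,
$$

respectively. Its biases toward foreign alternatives are zero for now. We first study the update without the self-term,

$$
\Phi(\mathbf y)^u=\frac{\mathbf N^u}{\|\mathbf N^u\|_1},\qquad\mathbf N^u=R^u\sum_{u'}W_{uu'}\mathbf y^{u'}.
$$

*Step 2: a moving region.* Call $(v,j)$ *active* at time $t$ if $t\equiv v-j\pmod p$. Impose the following constraints on its state, where $\omega$ is its own share.

| $j$ | Active | Inactive |
|---|---|---|
| $0$ | $y_\ell\ge1-\varepsilon$, and $y_m\le b^v_my_\ell$ for $m\in\mathcal D$ | $\omega\ge1-\eta^6$ |
| $1$ | $\omega\le\eta^8$ | $\omega\ge1/2$ |
| $2$ | $\eta^6\le\omega\le\eta^4$ | $\omega\ge1/2$ |
| $3$ | $\omega\ge1/2$ | $\omega\ge1/2$ |

Let $X^u_t(\delta)$ be the set of states of node $u$ that satisfy these constraints at time $t$ and have total foreign weight at most $\delta\ge0$. These sets are nonempty, compact, convex and periodic in $t$. Put $X_t(\delta)=\prod_uX^u_t(\delta)$.

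We claim that, for small $\eta$ and every $\mathbf y\in X_t(0)$, all $\mathbf N^u$ are nonzero and $\Phi(\mathbf y)$ satisfies the constraints for time $t+1$ strictly.

Fix $v$, and let $\omega_j$ be the own share of $(v,j)$ in $\mathbf y$. For $u=(v,j)$, let $N_o$ be the entry $o_v$ of $\mathbf N^u$, and let $N_c$ be the sum of its entries in $\mathcal D\cup\{\ell\}$. The new own share is $N_o/(N_o+N_c)$. A neighbor $(v',j')$ with $v'\ne v$ has $v'-v\in\{\pm1,\pm2,\pm3\}$, so $o_v$ is foreign to it and it contributes nothing to $N_o$.

For $j\le2$, node $(v,j)$ is active at time $t+1$ exactly when $(v-j-1,0)$ is active at time $t$, which is also exactly when $(v,j+1)$ is active at time $t$. The implied constants below do not depend on $\eta$ or $\mathbf y$.

- **Layer 3.** Here $N_o=\omega_2\ge\eta^6$ and $N_c=O(\eta^7)$. The new own share is $1-O(\eta)$.

- **Layer 2.** Here $N_o=\eta^6(\omega_1+\omega_3)\in[\eta^6/2,\,2\eta^6]$. If the node becomes active, then $(v-3,0)$ is active and $N_c=\Theta(\eta)$, so the new own share is $\Theta(\eta^5)$. Otherwise $N_c=O(\eta^7)$, and the new own share is $1-O(\eta)$.

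- **Layer 1.** Here $N_o=\eta^6\omega_2+\eta^{10}\omega_0$. If the node becomes active, then $(v,2)$ and $(v-2,0)$ are active. Thus $N_o\le2\eta^{10}$ and $N_c=\Theta(\eta)$, so the new own share is $O(\eta^9)$. Otherwise $N_o\ge\eta^6/2$ and $N_c=O(\eta^7)$, and the new own share is $1-O(\eta)$.

- **Layer 0.** Here $N_o=\eta^{-7}\omega_1$. If the node is inactive at time $t+1$, then $N_o\ge\eta^{-7}/2$ and $N_c=O(1)$, so the new own share is $1-O(\eta^7)$. If it becomes active, then $N_o\le\eta$, the node $(v-1,0)$ is active, and $(v+1,0)$ is inactive. Hence
$$
N^u_m=r^{a_v}_my^{(v-1,0)}_m+O(\eta)\qquad\text{for }m\in\mathcal D\cup\{\ell\}.
$$
Since $y^{(v-1,0)}_\ell\ge1-\varepsilon$, equation (10) gives $N^u_m/N^u_\ell\le\gamma_mb^v_m+O(\eta)<b^v_m$ for every rival. The new weight of $\ell$ is then at least $1/(1+\varepsilon+O(\eta))>1-\varepsilon$.

This proves the claim. Fix such an $\eta$.

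*Step 3: return to the model.* The conclusion of the claim is an open condition on $\mathbf y$, and the compact sets $X_t(\delta)$ decrease to $X_t(0)$ as $\delta\downarrow0$. The claim therefore remains true on $X_t(\delta)$, for all $t$, for some $\delta>0$. The image under $\Phi$ has foreign weight zero, so it satisfies the bound $\delta$ strictly as well.

By compactness, these strict inequalities survive uniformly small changes of the vectors $\mathbf N^u$. Replace all zero biases by a sufficiently small positive number. Then, for all large integers $L$,

$$
\frac{\mathbf z/L+R^u\sum_{u'}W_{uu'}\mathbf y^{u'}}{\big\|\mathbf z/L+R^u\sum_{u'}W_{uu'}\mathbf y^{u'}\big\|_1}\in X^u_{t+1}(\delta) \tag{11}
$$

for all $t$, $u$, $\mathbf y\in X_t(\delta)$ and $\mathbf z\in\Delta(\mathcal K)$.

Choose such an $L$ for which $LW$ has integer entries, and apply Lemma 2 to $LW$. Give each agent the type and biases of its label. This is a realization of $\mathcal P$.

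Suppose that at time $t$ every agent lies in the set $X^u_t(\delta)$ of its label $u$. For an agent $i$ with label $u$ we have $\mathbf s^i=L\sum_{u'}W_{uu'}\mathbf y^{u'}$, where $\mathbf y^{u'}$ is the mean opinion of its neighbors with label $u'$. This mean lies in $X^{u'}_t(\delta)$ by convexity. If $W_{uu'}=0$, let $\mathbf y^{u'}$ be any point of that set. Now (11) with $\mathbf z=\mathbf x^i(t)$ gives $\mathbf x^i(t+1)\in X^u_{t+1}(\delta)$.

By induction, the constraints hold forever if they hold at time $0$. They hold on a nonempty open set of initial states, since the points of $\Phi(X_{p-1}(0))$ satisfy them strictly. At time $t$, the agents with label $(t\bmod p,\,0)$ have $x^i_\ell(t)\ge1-\varepsilon$. ∎

### D. Rejection along all trajectories

**Theorem 5.** *Let $\mathcal P$ be a pattern.*

*(i) If $\ell$ is geometrically recessive, there is $\theta\in(0,1)$, depending only on $\mathcal P$, such that every admissible trajectory of every realization satisfies*

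$$
\max_ix^i_\ell(t)=O(q^t),\qquad q=1-\frac{1-\theta}{1+\beta^2(1+\beta\bar d)}.
$$

*Here $\bar d$ is the maximum degree, and $\beta\ge1$ is any number such that all biases are at most $\beta$ and all biases toward rivals are at least $1/\beta$. The implied constant depends on the network and the initial state.*

*(ii) If $\ell$ is not geometrically recessive, then for every $\varepsilon\in(0,1)$ there is a realization of $\mathcal P_\varepsilon$, with positive biases and four additional alternatives, that has a nonempty open set of initial states from which $\max_ix^i_\ell(t)\ge1-\varepsilon$ for all $t$.*

*Hence $\ell$ is geometrically recessive if and only if, for all sufficiently small $\varepsilon>0$, its weight tends to zero along every admissible trajectory of every realization of $\mathcal P_\varepsilon$.*

*Proof.* As before, the last sentence follows from (i), (ii) and the strictness of (3).

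**(i)** Let $\phi(\mathbf y)=\prod_{m\in\mathcal D}y_m^{w_m}$, with $\mathbf w$ from (3). On nonnegative vectors, $\phi$ is nondecreasing, concave and homogeneous of degree one, hence superadditive. Moreover, $\phi(R^i\mathbf y)=\phi(\mathbf r^i)\phi(\mathbf y)$.

Choose $\hat r^a>r^a_\ell$ such that (3) still holds with $\hat r^a$ in place of $r^a_\ell$, and put

$$
c_a=\sqrt{\hat r^a/\phi(\mathbf r^a)},\qquad\theta=\max_{\{a,b\}\in\mathcal F}c_ac_b<1.
$$

Write $c_i$ for the value at the type of agent $i$. For neighbors $i$ and $j$,

$$
r^i_\ell c_j\le c_i^2c_j\,\phi(\mathbf r^i)\le\theta c_i\,\phi(\mathbf r^i). \tag{12}
$$

By (2), the function

$$
V(\mathbf x)=\max_i\frac{x^i_\ell}{c_i\,\phi(\mathbf x^i)}
$$

is well defined along the trajectory for $t\ge n$. Using (12) and superadditivity,

$$
Z^i(x^i_\ell)^+\le V(\mathbf x)\Big[c_i\phi(\mathbf x^i)+r^i_\ell\sum_{j\in\mathcal N_i}c_j\phi(\mathbf x^j)\Big]\le c_iV(\mathbf x)\big[\phi(\mathbf x^i)+\theta\,\phi(\mathbf r^i)\phi(\mathbf s^i)\big],
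$$

$$
Z^i\phi\big((\mathbf x^i)^+\big)\ge\phi(\mathbf x^i)+\phi(\mathbf r^i)\phi(\mathbf s^i).
$$

Dividing gives

$$
\frac{(x^i_\ell)^+}{c_i\,\phi((\mathbf x^i)^+)}\le V(\mathbf x)\Big(1-\frac{1-\theta}{1+\xi_i}\Big),\qquad\xi_i=\frac{\phi(\mathbf x^i)}{\phi(\mathbf r^i)\phi(\mathbf s^i)}. \tag{13}
$$

It remains to bound $\xi_i$. Let $m\in\mathcal D$. We have $1\le Z^j\le1+\beta\bar d$ for all $j$, and $s^j_m\ge x^i_m$ for $j\in\mathcal N_i$. Hence

$$
(x^i_m)^+\le x^i_m+\beta s^i_m,\qquad(s^i_m)^+\ge\frac{s^i_m+x^i_m/\beta}{1+\beta\bar d}.
$$

It follows that $x^i_m\le\beta(1+\beta\bar d)s^i_m$ at all times $t\ge1$. Since $\phi(\mathbf r^i)\ge1/\beta$, we get $\xi_i\le\beta^2(1+\beta\bar d)$. Then (13) yields $V(\mathbf x^+)\le qV(\mathbf x)$ for $t\ge n$. Finally, $\phi(\mathbf x^i)\le1$ gives $x^i_\ell\le c_iV(\mathbf x)$.

**(ii)** Use the notation (6). Condition (3) fails for $\mathcal P_{\varepsilon/2}$, so the linear functions $\mathbf w\mapsto\sum_mw_m\log(h^a_mh^b_m)$, for $\{a,b\}\in\mathcal F$, are not all positive at any point of $\Delta(\mathcal D)$. Apply Lemma 1 and evaluate at the vertices of the simplex. Since $g^a_m<h^a_m$, the multipliers satisfy

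$$
\sum_{\{a,b\}\in\mathcal F}\mu_{ab}\log(g^a_mg^b_m)<0\qquad\text{for all }m\in\mathcal D. \tag{14}
$$

These inequalities are strict, so after perturbing and scaling we may take all $\mu_{ab}$ to be positive integers.

Replace each contact $\{a,b\}$ with $\mu_{ab}$ arcs in each direction, a loop receiving $2\mu_{aa}$ arcs. The resulting directed multigraph is connected and has equal in- and out-degrees, so it has an Euler circuit $(a_v)$. Counting arcs by their tails shows that $\sum_v\log g^{a_v}_m$ equals the left side of (14). Thus (9) holds for $\mathcal P_\varepsilon$, and Proposition 4 applies. ∎

**Remark 2.** The realizations in Theorems 3(ii) and 5(ii) use every type and every contact. Both equivalences therefore remain true if realizations are required to do so.

**Corollary 6.** *Suppose that an alternative $d$ satisfies $r^i_mr^j_m<r^i_dr^j_d$ for every edge $\{i,j\}$ and every $m\ne d$. If $d$ is initially present, the opinions converge exponentially to consensus on $d$.*

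*Proof.* The hypothesis forces $r^i_d>0$ for all $i$. Apply Theorem 5(i) with $\mathcal H=\mathcal G$ and $\mathcal D=\{d\}$ to each $\ell\ne d$. ∎

For two agents and two alternatives, the locally stable consensus of [1, Proposition 8] thus attracts every state except the opposite consensus.

## IV. Numerical examples

The first example shows what is gained by comparing biases across edges. The second separates our two criteria from each other and from that of [1]. All values come from closed formulas.

### A. Two Types

Take the biases $\mathbf r^1=[0.7\ \ 0.3]^\top$ and $\mathbf r^2=[0.45\ \ 0.55]^\top$, which were simulated for two agents in [1]. Allow contacts only between different types. Since $0.3\cdot0.55<0.7\cdot0.45$, Corollary 6 gives consensus on alternative 1 in every such network where it is initially present.

This includes a star with a center of type 1 and arbitrarily many leaves of type 2. There the rejected alternative is the favorite of all agents but one, so no comparison made separately at each agent detects its rejection.

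If agents of type 2 may also be neighbors, then (4) fails with room to spare, since $0.55>0.45$. Apply Theorem 3(ii) after lowering the biases toward alternative 2 by a small $\varepsilon$. This gives a network containing both of the original bias vectors in which consensus on alternative 2 is stable.

### B. Three Camps and a Compromise

Let $\mathcal T=\mathcal D=\{1,2,3\}$ and allow all contacts, including loops. Each camp has bias $r^a_a=1$ toward its own alternative and bias $\alpha\in(0,1)$ toward those of the other camps. All agents have bias $c>0$ toward a compromise $\ell$. The hypothesis of [1, Proposition 6] holds exactly when $c<\alpha$.

Condition (3) holds exactly when $c<\alpha^{2/3}$. Uniform weights show sufficiency, and multiplying the inequalities for the three loops shows necessity.

Condition (4) holds exactly when $c<c_*$, where

$$
c_*=\frac{\alpha+\sqrt{\alpha^2+8\alpha}}{4}\qquad\text{solves}\qquad2c_*^2=\alpha(1+c_*).
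$$

For sufficiency, take $w^a_a=1/(2+c_*)$ and $w^a_m=c_*^2/(\alpha(2+c_*))$ for $m\ne a$. The right side of (4) then equals $c_*$ between different camps and $(1+2c_*^2)/(2+c_*)\ge c_*$ on loops.

For necessity, let $c>c_*$ and take a triangle with one agent from each camp. At consensus on $\ell$, the Jacobian block of rival 1 is $J_1=(I+B_1A)/(1+2c)$. It has the positive eigenvector $[1\ \ c_*\ \ c_*]^\top$ with eigenvalue $(1+2c_*)/(1+2c)<1$, and the other blocks are permutations of it. The consensus is therefore stable, so (4) fails by Theorem 3(i). Being an open condition, it also fails at $c=c_*$.

As $\alpha\to0$, the three thresholds have the different orders $\alpha$, $\alpha^{2/3}$ and $\alpha^{1/2}$. For $\alpha=0.001$ we have $c_*\approx0.0226$, and admissible trajectories behave as follows.

| Range | Fate of the compromise |
|---|---|
| $c<0.001$ | Always rejected. This is the range covered by [1]. |
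| $0.001\le c<0.01$ | Always rejected, by Theorem 5(i). |
| $0.01<c<c_*$ | Rejected whenever opinions converge, but survives in a pulse in some network with four additional alternatives. |
| $c>c_*$ | A stable consensus on the triangle. |

## V. Conclusions

We have determined, up to arbitrarily small changes of bias, when types and contacts guarantee that an alternative loses to rivals that are initially present and have positive biases. The square-root condition (4) decides this for convergent trajectories. The geometric-mean condition (3) decides it for all trajectories, when further alternatives are unrestricted. Between the two, the alternative can survive, but only if the opinions never settle.

Two questions remain open. If no alternatives outside $\mathcal D\cup\{\ell\}$ are allowed, our results place the criterion for rejection along all trajectories between (3) and (4). The two coincide for a single rival, but we do not know the exact criterion for several. It would also be useful to know how small the networks in the converse statements can be, since our constructions may need very large degrees.
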